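# Two Clusters Are Enough: A Short Proof of the Exact Vocabulary Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound that holds for prompts of every length need not take a long prompt to attain. Anonymous (2026) determined the limiting risk of the best token prompt in a coupled Gaussian attention model, and attained it by reweighting the entire dictionary. We give a short proof of that theorem, with the model, the selector and the self-attention term unchanged. One Taylor expansion shows that every prompt responds almost affinely along the task direction, with a slope that is a covariance in the plane. The radius of a planar Gaussian sample bounds this covariance, and two opposite clusters of tokens attain the bound. Each token is used once, so no likelihood ratios, clipping or rounding occur. The same argument covers every square-integrable target, odd or not. For a vocabulary of size $V$ it lowers the sufficient length from $\lceil 2r^2V\rceil$ to any length that grows faster than $\log V$.

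## 1 Introduction

Anyone prompting a frozen model is confined to the tokens that its vocabulary supplies. Theorem 1 of Anonymous (2026), which we call the source, computes the cost of this restriction for one random attention head. The best prompt acts as a linear probe whose slope is capped by the reach $s=\lim\log V/\sqrt r$, where $r$ is the query dimension. Much of the source's proof is spent on constructing a prompt that attains the cap.

We obtain both halves of the theorem from one picture. A token is a point in the plane, whose coordinates are its key along the task direction and its value. These points fill a disc of radius about $\sqrt{2\log V}$.

- **What no prompt can exceed** (Appendices A.4–A.5). The slope of a response is the covariance of the two coordinates under the attention weights, divided by $\sqrt r$. On a disc of radius $\rho$, a covariance is at most $\rho^2/2$.
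- **What two clusters attain** (Appendix A.6). Take equally many tokens near two opposite points on a diagonal of the disc. Their attention weights are exchangeable, so the clusters balance each other and only the slope remains.

**Contribution.** The frontier is due to the source, and our lower bound streamlines its argument. The attaining prompt and its analysis are new and provide the main simplification. We assume no lemma of the source. Beyond elementary probability, we use only the standard bound on the singular values of a Gaussian matrix.

## 2 Related work, and what we borrow

The source contains the only earlier proof that we know. We keep its symmetry argument for the selector and its plan of linearising along the task direction and bounding the slope by a radius. Our clusters sit essentially at the means of its two tilted Gaussian laws. Its Appendix E also reports a simulation in which a multiple of $\sqrt r$ positions approximates a real-mass prompt, which is consistent with the length proved here.

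The limiting shape of a Gaussian sample is classical (Fisher, 1969; Davydov, 2010), and we prove the two estimates we need. Castin et al. (2025) and Boursier & Boyer (2025) use the fact that attention over a Gaussian population is affine in the query. Our proof passes through no population limit. Hsu & Lai (2026) study soft prompts for random transformers, and Yu et al. (2026) prove hardness and incompleteness results for token prompts. Neither treats this frontier.

## 3 Theory

### 3.1 Setting and the frontier

Appendix A.1 specifies the model in full. A random backbone is drawn, a selector computes a unit direction $u\in\mathbb R^r$ from it, and $V$ tokens are drawn. Token $i$ has key $k_i\in\mathbb R^r$, offset $s_i$ and value $c_i$. On a fresh query $Y\sim N(0,I_r)$, masses $a\in[0,\infty)^V$ produce

$$F_a(Y)=\frac{e^{g(Y)}h_0(Y)+\sum_i a_ie^{s_i+k_i^\top Y/\sqrt r}c_i}{e^{g(Y)}+\sum_i a_ie^{s_i+k_i^\top Y/\sqrt r}},$$

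where $g$ and $h_0$ are the self logit and self value. The masses may depend on everything except $Y$. They are *legal* if supported on tokens of embedding norm at most $2r$. Integer masses describe a prompt of length $\sum_i a_i$.

Write $\|\cdot\|_p$ for the $L^p$ norm over $Y$ alone. The symbols $O_P$ and $o_P$ refer to the backbone and dictionary. Put

$$Z=u^\top Y,\qquad \ell=\log V,\qquad R(a)=\|F_a(Y)-f(Z)\|_2^2 .$$

**Theorem 1 (Vocabulary frontier).** *Let $r\to\infty$, $V=V_r\to\infty$ and $\ell/\sqrt r\to s\in[0,\infty)$. Fix $f\in L^2(N(0,1))$, and set $\mu=\mathbb Ef(Z)$, $\theta=\mathbb E[Zf(Z)]$, $d_*=\operatorname{sign}(\theta)\min\{|\theta|,s\}$ and*

$$\mathcal R_f(s)=\|f\|^2-\mu^2-\theta^2+(|\theta|-s)_+^2=\mathbb E\big(f(Z)-\mu-d_*Z\big)^2 .$$

*(i) With probability tending to one, all tokens are legal, and all allowable selectors succeed and return the same direction.*

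*(ii) $\inf_{a\in[0,\infty)^V}R(a)\ge\mathcal R_f(s)-o_P(1)$.*

*(iii) Let $N=N_r\le\ell^2$ be even integers with $N/\ell\to\infty$. There is a measurable legal prompt $n\in\{0,1\}^V$ of length at most $N$ such that $\|F_n(Y)-\mu-d_*Z\|_2=o_P(1)$.*

*Consequently, the optimal risks over legal real masses, legal integer counts, and legal integer counts under every length cap $L_r\ge N_r$ converge jointly in probability to $\mathcal R_f(s)$.*

For odd $f$ we have $\mu=0$. Since $N\le\ell^2\le V\le\lceil2r^2V\rceil$, this contains Theorem 1 of the source, including its lower bound for every cap sequence. It also shows that the constant component of a target is attainable, which the source's Appendix C leaves open. Any cap with $L_r/\ell\to\infty$ is covered by taking $N=2\lfloor\min\{L_r,\ell^2\}/2\rfloor$.

*Proof sketch.* Write $Y=X+Zu$. Changing the query from $X$ to $Y$ moves the logits by order $r^{-1/4}$ at most, while the values have order $r^{1/4}$ at most. The second-order Taylor term therefore vanishes uniformly in the masses, and the first-order term is the planar covariance. For attainment, place two clusters at values $\mu\pm\tau$, where $\tau^2\approx|d_*|\sqrt r$ and $\tau^2\le\ell$. Their attention totals at $X$ differ by order $N^{-1/2}$. This shifts the output by order $\sqrt{\ell/N}$ at most, which tends to zero. Appendix A gives the complete proof.

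### 3.2 Why the proof is shorter

The source cancels each offset $s_i$ and makes the dictionary imitate a Gaussian mixture. We leave the offsets in place, because their law is the same in both clusters. We also use the expansion behind the lower bound a second time, so the attaining prompt has to be examined only at $Z=0$.

| Step | Source, Appendices B–C | Here |
|---|---|---|
| Linearisation | Parity split, three derivatives, slope clipping | One second-order expansion |
| Attaining prompt | Clipped likelihood ratios, rescaled and rounded | Nearest neighbours of two points |
| Its error | Sampling, clipping bias, rounding, small denominators and an exponential self moment, (6.1)–(6.14) | A binomial count, AM–GM and one second moment |
| Its length | A separate moment estimate | $N$ by construction |
| Cases | $s>0$, $s=0$, negative slope; $\tanh$, then odd $f$ | One |

## 4 Discussion and limitations

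The argument depends on Gaussian embeddings, which allow tokens to be chosen without biasing their logits at $X$. Like the source, we treat one head and finite $s$, and we draw no conclusion about pretrained models. We do not claim that the length condition is necessary. The attaining prompt is explicit, but constructing it requires access to the weights.

## AI use statement

An AI model developed and wrote this paper. The results rest on the proof in Appendix A, with no numerical or machine verification.

## A Model and complete proof of Theorem 1

Throughout, $r$ is large, $\ell\to\infty$ and $\ell=O(\sqrt r)$. Matrix norms are operator norms.

### A.1 The model and the selector

These definitions are those of the source. Let $D=r^2$. The *backbone* consists of independent matrices $W_Q,W_K,W_V\in\mathbb R^{D\times D}$ with i.i.d. $N(0,r^{-2})$ entries. Independently, the embeddings $E_1,\dots,E_V$ are i.i.d. $N(0,I_D)$. The columns of $J\in\mathbb R^{D\times(r+1)}$ are fixed distinct coordinate vectors, and the query embedding is $x=J(\sqrt r\,Y,r)$. Define

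$$B=\begin{bmatrix}J^\top W_Q^\top W_K\\ e_D^\top W_V\end{bmatrix},\qquad (k_i,s_i,c_i)=BE_i,\qquad \Sigma=BB^\top,\qquad T=BJ.$$

The self logit and self value are

$$g(Y)=x^\top W_Q^\top W_Kx/r=Y^\top AY+\xi^\top Y+\gamma,\qquad h_0(Y)=e_D^\top W_Vx=\nu+v^\top Y.$$

Split the rows of $T$ into blocks of sizes $r,1,1$ and its columns into blocks of sizes $r,1$. In terms of these blocks,

$$A=\tfrac12(T_{11}+T_{11}^\top),\quad \xi=\sqrt r\,(T_{12}+T_{21}^\top),\quad \gamma=rT_{22},\quad v=\sqrt r\,T_{31}^\top,\quad \nu=rT_{32}.$$

The selector uses the matrices

$$U=[\xi,\ v,\ (I-2A)^{-1}\xi,\ (I-2A)^{-1}v],\qquad P=I-U(U^\top U+2^{-20}I)^{-1}U^\top,$$

with $P=I$ if $I-2A$ is singular. Note that $0\prec P\preceq I$ and $\operatorname{rank}(I-P)\le4$. Its four tests are

$$\|A\|\le\tfrac1{25},\qquad \lambda_{\min}(\Sigma)\ge\tfrac{17}{20},\qquad P_{jj}>\tfrac23,\qquad \|APe_j\|^2-\tfrac1{6400}\|Pe_j\|^2<0.$$

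An *allowable selector* encloses the four left sides in backbone-measurable intervals, of half-widths at most $10^{-3},10^{-3},2^{-6},2^{-20}$ respectively. A test passes if it holds throughout its interval. The selector returns $Pe_j/\|Pe_j\|$ for the least $j$ that passes all four tests. If there is no such $j$, it reports failure and the direction is set to $e_1$.

### A.2 Backbone regularity and legality

From now on let $u=Pe_1/\|Pe_1\|$. By the next lemma, it suffices to prove (ii) and (iii) for this direction.

**Lemma 2.** *Theorem 1(i) holds, with common direction $u$. Moreover,*

$$\|\Sigma-I\|,\ \|A\|,\ |u^\top\xi|,\ |u^\top v|=O_P(r^{-1/2}),\qquad |\nu|,\ \|v\|,\ \|g(Y)\|_2=O_P(1).$$

*Proof.* For $m\ge m'$ and $y\ge0$, the singular values of an $m\times m'$ standard Gaussian matrix all lie within $\sqrt{m'}+y$ of $\sqrt m$, with probability at least $1-2e^{-y^2/2}$ (Davidson & Szarek, 2001; Vershynin, 2010, Corollary 5.35).

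Take the polar decomposition $W_QJ=OC$, with $O^\top O=I$ and $C\succeq0$. Then $B=\operatorname{diag}(C,1)\,G$, where $G$ stacks $O^\top W_K$ on $e_D^\top W_V$ and has i.i.d. $N(0,r^{-2})$ entries. Applied to $W_QJ$, $G^\top$ and $GJ$, the singular-value bound shows that $\|C-I\|$, $\|GG^\top-I\|$ and $\|GJ\|$ are $O_P(r^{-1/2})$. Hence so are $\|\Sigma-I\|$, $\|T\|$ and $\|A\|$, and $\|\xi\|,\|v\|=O_P(1)$.

Every entry of $B$ has second moment $r^{-2}$. Thus $\nu=O_P(1)$, and the first coordinates $\xi_1,v_1$ are $O_P(r^{-1/2})$. Given $Y$, the vectors $W_Qx$ and $W_Kx$ are independent $N(0,(1+\|Y\|^2/r)I_D)$. So $\mathbb Eg(Y)^2=\mathbb E(1+\|Y\|^2/r)^2\le5$.

Permuting the $r$ query coordinates preserves the law of $(A,\xi,v)$ and conjugates $P$ by the permutation. Therefore

$$\mathbb E\|e_1-Pe_1\|^2\le\mathbb E(1-P_{11})=\mathbb E\operatorname{tr}(I-P)/r\le4/r.$$

It follows that $\|u-e_1\|\le2\|Pe_1-e_1\|=O_P(r^{-1/2})$. Hence $u^\top\xi=\xi_1+(u-e_1)^\top\xi=O_P(r^{-1/2})$, and likewise for $u^\top v$.

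At $j=1$ the four tested quantities converge in probability to $0,1,1,-1/6400$. Each limit clears its threshold by more than twice the allowed half-width. So on one event of probability tending to one, every allowable selector returns $u$.

Finally, $\mathbb Ee^{\|E_i\|^2/4}=2^{D/2}$ gives $\Pr(\max_i\|E_i\|>2r)\le V(\sqrt2/e)^{r^2}\to0$. ∎

### A.3 The dictionary as a planar Gaussian sample

Write $Y=X+Zu$. Given the backbone and dictionary, $X$ and $Z$ are independent, and $X$ is orthogonal to $u$. Put

$$t_i=u^\top k_i,\qquad p_i=(t_i,c_i),\qquad \rho=\max_{1\le i\le V}\|p_i\|.$$

Let $w_i\in\mathbb R^r$ collect the remaining coordinates of token $i$: the offset $s_i$, and the projection of $k_i$ onto $u^\perp$ in an orthonormal basis determined by the backbone. The token's logit at the query $X$ depends on the token only through $w_i$.

**Lemma 3.** *There are measurable functions $\zeta_1,\dots,\zeta_V$ of the backbone and dictionary which, given the backbone, are i.i.d. $N(0,I_2)$ and independent of $(w_i)_{i\le V}$, and which satisfy $\max_i\|p_i-\zeta_i\|=o_P(1)$. Also $\rho^2/(2\sqrt r)\le s+o_P(1)$.*

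*Proof.* Given the backbone, the pairs $(w_i,p_i)$ are i.i.d. centred Gaussians. Their covariance $K$ is orthogonally similar to $\Sigma$, which is almost surely invertible. Define $\zeta_i$ by Gaussian regression:

$$p_i=Hw_i+\Gamma^{1/2}\zeta_i,\qquad H=K_{pw}K_{ww}^{-1},\qquad \Gamma=K_{pp}-HK_{wp}.$$

This gives the stated law and independence. By Lemma 2, $\|H\|$ and $\|\Gamma^{1/2}-I\|$ are $O_P(r^{-1/2})$. So the vectors $p_i-\zeta_i$ are conditionally centred Gaussian, with a common covariance of norm $O_P(1/r)$. A union bound gives $\max_i\|p_i-\zeta_i\|=O_P(\sqrt{\ell/r})=o_P(1)$.

The bound on $\rho$ follows from $\Pr(\max_i\|\zeta_i\|^2>2\ell+2y)\le Ve^{-\ell-y}=e^{-y}$. ∎

### A.4 Every response is affine along the task direction

Treat the query itself as token $0$, with $(t_0,c_0)=(0,h_0(X))$. For masses $a$, let $\pi_0,\dots,\pi_V$ be the attention weights at the query $X$. They sum to one, with $\pi_0$ proportional to $e^{g(X)}$ and $\pi_i$ proportional to $a_ie^{s_i+k_i^\top X/\sqrt r}$. Define two functions of $X$:

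$$b_a=\sum_{i=0}^V\pi_ic_i,\qquad d_a=\frac1{\sqrt r}\sum_{i=0}^V\pi_it_i(c_i-b_a)=\frac{\operatorname{Cov}_\pi(t,c)}{\sqrt r}.$$

**Lemma 4.** $\ \sup_a\|F_a(Y)-b_a-d_aZ\|_2=O_P(r^{-1/4})$ *and* $\ \sup_a\|d_a\|_2\le s+o_P(1)$.

*Proof.* Moving the query from $X$ to $Y$ adds $\delta_i=t_iZ/\sqrt r$ to logit $i\ge1$. It adds

$$\delta_0=g(Y)-g(X)=Z\cdot u^\top\big(\xi+A(X+Y)\big)$$

to the self logit. The second factor is Gaussian in the query, with mean $u^\top\xi$ and standard deviation at most $2\|A\|$. Also $c_0=\nu+v^\top X$ is Gaussian. Lemma 2 therefore gives

$$\|\delta_0\|_8=O_P(r^{-1/2}),\qquad \|c_0\|_4=O_P(1).\tag{1}$$

Let $\mathbb E_\alpha$ average over $0\le i\le V$ with weights proportional to $\pi_ie^{\alpha\delta_i}$, and put $\phi(\alpha)=\mathbb E_\alpha c$. Then $\phi(0)=b_a$. The number $\phi(1)$ is $F_a(Y)$ with the self value held at $h_0(X)$, so $|F_a(Y)-\phi(1)|\le|u^\top v||Z|$. With $M=\rho+|c_0|\ge\max_{i\ge0}|c_i|$, differentiation gives

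$$\phi'(0)=\operatorname{Cov}_\pi(\delta,c)=d_aZ+\pi_0\delta_0(c_0-b_a),$$

$$|\phi''(\alpha)|=\big|\mathbb E_\alpha\big[(c-\mathbb E_\alpha c)(\delta-\mathbb E_\alpha\delta)^2\big]\big|\le2M\max_{i\ge0}\delta_i^2 .$$

By Taylor's theorem,

$$|F_a(Y)-b_a-d_aZ|\le|u^\top v||Z|+M\big(2|\delta_0|+\delta_0^2+\rho^2Z^2/r\big).$$

The right side does not involve $a$. By (1) and Lemma 3, $\|M\|_4=O_P(r^{1/4})$, and the bracket has $L^4$ norm $O_P(r^{-1/2})$. Hölder's inequality and Lemma 2 prove the first claim.

The second claim follows from (1), Lemma 3 and

$$|\operatorname{Cov}_\pi(t,c)|\le\tfrac12(\operatorname{Var}_\pi t+\operatorname{Var}_\pi c)\le\tfrac12\sum_{i=0}^V\pi_i(t_i^2+c_i^2)\le\tfrac12(\rho^2+c_0^2).\qquad∎$$

### A.5 The lower bound

The functions $1$, $Z$ and $f(Z)-\mu-\theta Z$ are orthogonal, and $(b_a,d_a)$ is independent of $Z$. Hence

$$\|b_a+d_aZ-f(Z)\|_2^2=\|b_a-\mu\|_2^2+\|d_a-\theta\|_2^2+\|f\|^2-\mu^2-\theta^2 .$$

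Since $\|d_a-\theta\|_2\ge(|\theta|-\|d_a\|_2)_+$, Lemma 4 and the triangle inequality give $\sqrt{R(a)}\ge\sqrt{\mathcal R_f(s)}-o_P(1)$, uniformly in $a$. This proves (ii).

### A.6 Attainment by two clusters

Let $\sigma=\operatorname{sign}\theta$, and define $\tau\ge0$ and two points of the plane by

$$\tau^2=\min\{|\theta|\sqrt r,\ \ell-\ell^{3/4}\},\qquad z_\pm=(\pm\tau,\ \mu\pm\sigma\tau).$$

Then $\sigma\tau^2/\sqrt r\to d_*$, including when $s=0$ or $\theta=0$.

Choose the $N/2$ tokens whose $\zeta_i$ are nearest to $z_+$, and give them the sign $\chi_i=+1$. Among the others, choose the $N/2$ nearest to $z_-$, and give them the sign $\chi_i=-1$. Break ties by index. Let $\mathcal S$ be the chosen set and $n$ its indicator vector. This is a measurable prompt of length $N$. Below, $\pi$ denotes its attention weights at $X$.

**The clusters are tight.** The number of $\zeta_i$ within distance $1/\ell$ of a given centre $z_\pm$ is binomial. Bounding the Gaussian density from below on that disc shows that its mean is at least

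$$\frac V{2\ell^2}\exp\Big(-\tfrac12\big(\sqrt2\,\tau+|\mu|+1\big)^2\Big)\ge\exp\big(\ell^{3/4}-O(\sqrt\ell)\big).$$

This grows faster than $\ell^2\ge N$. By Chebyshev's inequality, each disc contains at least $N$ points with probability tending to one. On that event every chosen $\zeta_i$ lies in its own disc, even if the discs overlap. Lemma 3 then gives

$$\kappa:=\max_{i\in\mathcal S}\|p_i-z_{\chi_i}\|=o_P(1).\tag{2}$$

**Attention splits evenly between them.** Condition on the backbone, all the $\zeta_i$, and $Y$, and write $\mathbb E'$ for the conditional expectation. This fixes $\mathcal S$, the signs and $g(X)$. By Lemma 3, the logits $\lambda_i=s_i+k_i^\top X/\sqrt r$ for $i\in\mathcal S$ are still i.i.d. centred Gaussians. Their variance $\omega^2$ is at most $\|\Sigma\|(1+\|Y\|^2/r)$.

Let $\bar\lambda$ be their average. The AM–GM inequality gives $\sum_{i\in\mathcal S}e^{\lambda_i}\ge Ne^{\bar\lambda}$, so

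$$\pi_i\le e^{\lambda_i-\bar\lambda}/N\quad(i\in\mathcal S),\qquad \pi_0\le e^{g(X)-\bar\lambda}/N.\tag{3}$$

Consider the imbalance $\Delta=\sum_{i\in\mathcal S}\chi_i\pi_i$. The weights $(\pi_i)_{i\in\mathcal S}$ are nonnegative and exchangeable, and $\sum_{i\ne j}\chi_i\chi_j=-N$. The cross terms of $\mathbb E'\Delta^2$ therefore have a nonpositive sum. Since $\lambda_i-\bar\lambda$ is centred Gaussian with variance at most $\omega^2$,

$$\mathbb E'\Delta^2\le\sum_{i\in\mathcal S}\mathbb E'\pi_i^2\le e^{2\omega^2}/N.$$

On the backbone event $\|\Sigma\|\le2$, whose probability tends to one, $\mathbb E_Ye^{2\omega^2}\le e^4(1-8/r)^{-r/2}=O(1)$. Markov's inequality gives

$$\|\Delta\|_2=O_P(N^{-1/2}).\tag{4}$$

Under the joint law of backbone, dictionary and query, $\bar\lambda$ and $g(X)=g(Y)-\delta_0$ are bounded in probability, by Lemma 2 and (1). So (3) shows that $\pi_0\to0$ in probability under that law. As $\pi_0\le1$, we get $\mathbb E\pi_0^4\to0$, and hence

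$$\|\pi_0\|_4=o_P(1).\tag{5}$$

**Intercept and slope.** For $i\in\mathcal S$ we have $|t_i-\chi_i\tau|\le\kappa$ and $|c_i-\mu-\chi_i\sigma\tau|\le\kappa$. In both clusters, therefore, $|t_i(c_i-\mu)-\sigma\tau^2|\le2\tau\kappa+\kappa^2$. Substituting into the definitions of $b_n$ and $d_n$ gives

$$|b_n-\mu|\le\pi_0|c_0-\mu|+\tau|\Delta|+\kappa,$$

$$\Big|d_n-(1-\pi_0)\frac{\sigma\tau^2}{\sqrt r}\Big|\le\frac{2\tau\kappa+\kappa^2+\rho\,|b_n-\mu|}{\sqrt r}.$$

By (1), (2), (4), (5) and $\tau^2/N\le\ell/N\to0$, the first line gives $\|b_n-\mu\|_2=o_P(1)$. Since $\tau$ and $\rho$ are $O_P(r^{1/4})$, the second gives $\|d_n-d_*\|_2=o_P(1)$. Lemma 4 and the independence of $X$ and $Z$ now yield

$$\|F_n(Y)-\mu-d_*Z\|_2=o_P(1).$$

If some token is illegal, replace $n$ by the empty prompt. By (i), this happens with probability tending to zero. This proves (iii), and hence $R(n)\to\mathcal R_f(s)$ in probability.

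### A.7 Joint convergence

The bound $|F_a|\le|h_0|+\rho$ and dominated convergence make $R(a)$ continuous in $a$. The real-mass infima may therefore be taken over rational masses, so all the optima are measurable. Each class in Theorem 1 contains $n$ and is contained in $[0,\infty)^V$. All their optima thus lie between the lower bound in (ii) and $R(n)$, and they converge jointly in probability to $\mathcal R_f(s)$. ∎
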